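# A Tight Approximation Ratio for the k-Means Problem with Must-Link and Disjoint Cannot-Link Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jia, Guo, Liao, and Lu studied k-means with Must-Link (ML) sets and Disjoint Cannot-Link (DCL) sets, and proved an expected ratio of $O(\log k)$ when there are no DCL sets. We determine the approximability of their full problem up to a constant factor, in terms of the size $q\le k$ of the largest DCL set. We give a polynomial-time algorithm that uses $k$ centers, satisfies every constraint, and has expected ratio $O(q)$. We also prove that some ratio $\Omega(q)$ is NP-hard to achieve, as is the ratio $k^{1-\epsilon}$. The hard instances need ML sets of very different sizes: if the ML sets meeting a common DCL set differ in size by a factor of at most $\rho$, a second algorithm has ratio $O(\rho\log^2k)$.

**Key words:** constrained k-means; must-link and cannot-link constraints; approximation algorithm; hardness of approximation

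## 1 Introduction

The k-means problem asks for a partition of $n$ points into $k$ clusters that minimizes the total squared distance from the points to their cluster centers. The k-means++ seeding of Arthur and Vassilvitskii [1] has expected ratio $O(\log k)$, and Reddy [2] recently determined its leading constant. Constant ratios are known through local search [3] and dual fitting. The best published ratio we know is $3+\ln2+\epsilon$, due to Anand et al. [4].

In constrained k-means, introduced by Wagstaff et al. [5], the points of a Must-Link (ML) set must share a cluster, and the points of a Cannot-Link (CL) set must lie in different clusters. For example, when speech segments are clustered by speaker, the segments of one utterance form an ML set, and segments spoken simultaneously form a CL set.

With arbitrary CL sets, even feasibility is NP-complete [6]. Jia et al. [7] therefore considered Disjoint CL (DCL) sets. Their main theorem gives an expected ratio of $8(\ln k+2)$ for ML constraints alone. With DCL sets, they prove convergence of an iterative algorithm but no ratio. The ML-only problem is weighted k-means (Lemma 1 below), so the constant of Ref. [4] already applies to it. The remaining question is which ratio can be achieved when both kinds of constraints are present and $k$ is part of the input.

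**Contributions.** Let $q$ be the size of the largest DCL set, with $q=1$ if there is none. We give a polynomial-time algorithm with expected ratio $O(q)$ (Theorem 1). The ratio does not depend on $k$, $n$, the dimension, or the sizes of the ML sets. It is constant for DCL sets of bounded size, $O(\log k)$ for sets of size $O(\log k)$, and $O(k)$ on all instances. We then show that linear dependence on $q$ is necessary (Theorem 2). In particular, no polynomial-time algorithm has ratio $O(\log k)$ on all DCL instances unless $\mathrm{NP}=\mathrm{RP}$. Finally, we obtain a polylogarithmic ratio for arbitrarily large DCL sets when the ML sets involved have comparable sizes (Theorem 3).

## 2 Related Work

Without ML sets, the problem is known as chromatic k-means. Ding and Xu [8] gave a $(1+\epsilon)$-approximation for it, and Bhattacharya et al. [9] improved the running time. Bandyapadhyay et al. [10] obtained ratio $9+\epsilon$ in general metrics. All these algorithms take time exponential in $k$. We know of no published polynomial-time guarantee for k-means with ML and DCL sets and unrestricted $k$.

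For the k-center objective with the same constraints, Guo et al. [11] gave a polynomial-time 2-approximation. Theorem 2 shows that k-means has no such constant ratio.

Our proofs use several known tools. The filtering step follows Charikar et al. [12], and rounding on a laminar family is used for k-median by Charikar and Li [13]. The random partition is that of Călinescu et al. [14], analyzed as by Fakcharoenphol et al. [15]. Contracting short edges before partitioning goes back to Bartal [16]. We make both the contraction and the top scale depend on local density, which gives a loss of $O(q)$ with no logarithmic factor. Encoding vertex cover by coordinate vectors is an idea of Awasthi et al. [17]. Reverse greedy was analyzed for k-median by Chrobak et al. [18].

## 3 Preliminary

An instance consists of a multiset $P$ of $n$ rational points in $\mathbf R^d$, an integer $k$, disjoint ML sets, and disjoint CL sets of size at most $k$. As in Ref. [7, Section 6.1.3], each ML set meets at most one DCL set. Feasibility requires that it do so in at most one point. A solution consists of $k$ centers, which may coincide, and an assignment of the points to them that respects all constraints. Its cost $\psi$ is the sum of squared distances from the points to their centers, and $\psi_{\rm OPT}$ is the minimum cost.

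A point in no ML set is regarded as an ML set of size one. We use the standard centroid identity.

**Lemma 1** [1, 7] If $X$ has mean $\bar X$, then for every $c\in\mathbf R^d$,
$$\sum_{a\in X}\|a-c\|^2=\sum_{a\in X}\|a-\bar X\|^2+|X|\,\|\bar X-c\|^2 .$$

Replace each ML set $X$ by an *item* $p$ located at $\bar X$, with weight $w_p=|X|$. The items meeting one DCL set form a *group*, and every other item is a group by itself. A solution assigns the items of each group to distinct centers. The largest group has $q$ items. We write $\rho$ for the largest ratio of two weights in the same group.

By Lemma 1, an assignment $\sigma$ has cost
$$\psi=\psi_0+\sum_p w_p\|p-\sigma(p)\|^2,$$
where $\psi_0\ge0$ does not depend on the solution. We call the sum the *item cost* and denote its minimum by $\mathrm{OPT}$. An approximation ratio for the item cost is also one for $\psi$. For fixed centers, the best assignment is found by one minimum-cost matching per group.

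Balls $B(u,r)$ are closed and are taken within the current set of locations. We write $x(S)=\sum_{v\in S}x_v$, $a^+=\max(a,0)$, and $\ln^+a=(\ln a)^+$.

## 4 Factor-$O(q)$ Approximation

In this section we round a linear program with a loss of $O(q)$, and then show that this loss is unavoidable.

### 4.1 Rounding algorithm

The algorithm starts from a fractional solution in which every location holds at least half a center.

**Lemma 2** In polynomial time one can find a finite set $V\subset\mathbf R^d$, a location $u_p\in V$ for each item $p$, and numbers $x_v\ge\frac12$ and $y_{pv}\ge0$ for $v\in V$, such that
$$\sum_v x_v=k,\qquad \sum_v y_{pv}=1\ \text{ for all }p,\qquad \sum_{p\in G}y_{pv}\le x_v\ \text{ for all groups }G\text{ and all }v, \tag{1}$$
$$\sum_p w_p\|p-u_p\|^2\le16\,\mathrm{OPT},\qquad \Lambda:=\sum_{p,v}w_py_{pv}\|u_p-v\|^2\le144\,\mathrm{OPT}. \tag{2}$$

**Proof** Let $V_0$ be the set of item positions. Minimize $\sum_pw_pc_p$, where $c_p=\sum_vy_{pv}\|p-v\|^2$, over nonnegative $x,y$ indexed by $V_0$ and satisfying (1). The minimum is at most $2\,\mathrm{OPT}$. Indeed, by Lemma 1, replacing the mean of an optimal cluster by the nearest item of that cluster at most doubles its item cost.

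For $v\in V_0$, let $h(v)$ be the least radius with $x(B(v,h(v)))\ge\frac12$. Since $y_{pv}\le x_v$, at least half of item $p$ is assigned at distance at least $h(p)$. Hence $h(p)^2\le2c_p$.

Scan $V_0$ by increasing $h$, and keep $v$ unless a location already kept is within distance $2h(v)$. Let $V$ be the kept set, let $\tau(v)$ be a nearest kept location to $v$, and put $u_p=\tau(p)$. Then $\|p-u_p\|^2\le4h(p)^2\le8c_p$.

Distinct $u,u'\in V$ are more than $2\max(h(u),h(u'))$ apart, so $\tau$ maps all of $B(u,h(u))$ to $u$. Moving $x_v$ and $y_{pv}$ from $v$ to $\tau(v)$ therefore gives $x_u\ge\frac12$ on $V$, and it preserves (1). Finally, $\|v-\tau(v)\|\le\|v-u_p\|$, so
$$\|u_p-\tau(v)\|^2\le4\|u_p-v\|^2\le8\|u_p-p\|^2+8\|p-v\|^2 .$$
Averaged with the original coefficients $y_{pv}$, the right side is at most $72c_p$. Summing over the items proves (2). ■

From now on, $V$, $x$, and $y$ are those of Lemma 2. If $|V|=1$, we open all centers there and are done by (2). Assume $|V|\ge2$.

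For $u\in V$, let $R(u)$ be the least radius with $x(B(u,R(u)))\ge q$. It exists because $q\le k$. The function $R$ is 1-Lipschitz, and each of its values is zero or a distance between two locations. Since $x_v\ge\frac12$,
$$|B(u,t)|<2q\quad\text{whenever }t<R(u). \tag{3}$$

**Partitions.** Let $r_0$ be the largest integer power of two such that $17r_0$ is less than the minimum distance in $V$. The *scales* are the powers of two between $r_0$ and the diameter of $V$. For each scale $r$, build a partition $\mathcal P_r$ of $V$ into *cells* as follows.

1. Put $n_r(u)=|B(u,2r)|$. Call a pair $u,v$ *short* if $\|u-v\|\cdot\max(n_r(u),n_r(v))\le r/2$.
2. Give short pairs length zero and all other pairs their Euclidean length. Let $D_r$ be the resulting shortest-path distance on $V$.
3. Choose a uniformly random order of $V$ and an independent uniform $t\in[3r,4r]$. Label each $u$ by the first $a$ in the order with $D_r(a,u)\le t$. Locations with the same label form a cell.

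A cell of $\mathcal P_r$ is *active* if $R(u)>17r$ for all its members $u$. Two locations are *split at scale $r$* if some active cell of $\mathcal P_r$ contains exactly one of them.

**Blocks.** Write $u\sim_rv$ if $u$ and $v$ are split at no scale $r'\ge r$. This is an equivalence relation, and it becomes finer as $r$ decreases. An *$r$-block* is a class of $\sim_r$ contained in an active cell of $\mathcal P_r$. Every active cell of $\mathcal P_r$ is a union of $r$-blocks. The blocks of all scales form a laminar family, meaning that any two are nested or disjoint.

**Reserves.** Scan $V$ by increasing $R$, and make $c$ a *leader* unless an earlier leader is within distance $6R(c)$. The *reserve* $U_c$ of a leader $c$ is the union of $B(c,R(c))$ and all blocks meeting this ball. Lemma 4 shows that blocks and reserves together are laminar, which makes Step 3 below possible.

**Algorithm 1 Center selection by laminar rounding**

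1. Compute $V,x,y$ by Lemma 2.
2. Draw the partitions $\mathcal P_r$, and form the blocks and reserves.
3. Order $V$ so that every block and every reserve is consecutive. In this order, divide $[0,k)$ into half-open intervals $I_v$ of length $x_v$.
4. Draw $\theta$ uniformly from $[0,1)$. At each $v$, open $z_v=|I_v\cap(\theta+\mathbf Z)|$ centers.
5. Assign each group to the open centers by a minimum-cost matching.

Exactly $k$ centers are opened. Moreover, for fixed partitions, every block or reserve $S$ satisfies
$$z(S)\in\{\lfloor x(S)\rfloor,\lceil x(S)\rceil\},\qquad E_\theta[z(S)]=x(S). \tag{4}$$

The number of scales, and hence the running time, is polynomial in the input length. The rounding uses only the triangle inequality. Square roots can thus be avoided by using a rational metric on $V$ within a factor of two of the Euclidean one, which affects only the constant below.

**Theorem 1** There is an absolute constant $K$ such that, on every instance with ML and DCL constraints, Algorithm 1 returns a feasible solution with $E[\psi]\le Kq\,\psi_{\rm OPT}$.

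### 4.2 Proof of Theorem 1

We first bound the expected total squared scale at which two locations are split. The factor $q$ enters the cost here.

**Lemma 3** Every cell of $\mathcal P_r$ has Euclidean diameter at most $17r$. For all $u,v\in V$,
$$\sum_r r^2\Pr[u,v\text{ are split at scale }r]\le15q\,\|u-v\|^2 .$$

**Proof** Fix $r$ and write $D=D_r$. We claim that
$$D(u,v)\le\|u-v\|\le2D(u,v)+r. \tag{5}$$
The first inequality is clear. For the second, take a simple shortest path from $u$ to $v$ and cut it into consecutive pieces. Each piece ends at the first vertex whose Euclidean distance from the start of the piece exceeds $r$. A final incomplete piece has its endpoints within distance $r$.

Consider a complete piece starting at $a$. Its edges start at distinct vertices $b\in B(a,r)$, and each such $b$ has $n_r(b)\ge|B(a,r)|$. The short edges of the piece therefore have total Euclidean length at most $r/2$. If its endpoints are at distance $\ell>r$, its length after zeroing the short edges is at least $\ell-r/2\ge\ell/2$. Summing over the pieces proves (5). Cells have $D$-diameter at most $8r$, so their Euclidean diameter is at most $17r$.

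Now put $\delta=\|u-v\|$, which we may assume positive. We show that for $r\ge\delta$,
$$\Pr[u,v\text{ are split at scale }r]\le\frac\delta r\ln^+\frac{4q\delta}r. \tag{6}$$
The probability is zero if the pair is short, or if both $R(u)$ and $R(v)$ are at most $17r$. So assume that $m:=\max(n_r(u),n_r(v))>r/(2\delta)$ and, by symmetry, that $R(u)>17r$.

List $V$ as $a_1,a_2,\dots$ by increasing $\beta_j=\min(D(a_j,u),D(a_j,v))$. Suppose that $u$ and $v$ get different labels, and let $a_j$ be the first location in the random order with $\beta_j\le t$. Then $\beta_j\le t<\beta_j+\delta$, and $a_j$ precedes $a_1,\dots,a_{j-1}$ in the random order. For a given $j$, this has probability at most $\delta/(rj)$.

Only the indices $m<j<2q$ can occur. If $j\le m$, then $\beta_j\le2r$, so $\beta_j+\delta\le3r\le t$. On the other hand, $\beta_j\le t\le4r$ and (5) put $a_1,\dots,a_j$ in $B(u,10r)$, so $j<2q$ by (3). Summing over $j$ gives at most $(\delta/r)\ln^+(2q/m)$, which proves (6).

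The scales $r<\delta$ contribute at most $\frac43\delta^2$ to the sum in the lemma. By (6) and $\ln s\le\sqrt s$, the others contribute at most
$$\delta\sqrt{4q\delta}\sum_{r\le4q\delta}\sqrt r\le\frac{4q\delta^2}{1-2^{-1/2}}<13.66\,q\delta^2 .$$
The total is at most $15q\delta^2$. ■

Next we show that every location has enough centers nearby to serve a whole group.

**Lemma 4** The blocks and reserves form a laminar family. For every $u\in V$, the algorithm opens at least $q$ centers in $B(u,9R(u))$.

**Proof** Suppose an $r$-block meets $B(c,R(c))$ at $v$. Its diameter is at most $17r<R(v)\le2R(c)$. Hence $U_c\subseteq B(c,3R(c))$. Two leaders $c,c'$ are more than $6\max(R(c),R(c'))$ apart, so the reserves are disjoint.

Let a block $S$ meet $U_c$. If $S$ meets $B(c,R(c))$, then $S\subseteq U_c$. Otherwise $S$ meets a block $S'$ that meets this ball. It cannot contain $S'$, so $S\subseteq S'\subseteq U_c$. This proves laminarity.

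Every $u$ has a leader $c$ with $R(c)\le R(u)$ and $\|u-c\|\le6R(u)$. Then $U_c\subseteq B(u,9R(u))$. Since $x(U_c)\ge q$, Formula (4) gives $z(U_c)\ge q$. ■

To bound the cost of Step 5, we exhibit one assignment. For a group $G$ and an $r$-block $S$, let $G_S=\{p\in G:u_p\in S\}$. *Mark at scale $r$* the $(|G_S|-z(S))^+$ lightest items of $G_S$, breaking ties arbitrarily. Let $r_p$ be the largest scale at which $p$ is marked, with $r_p=0$ if $p$ is never marked.

**Lemma 5** There is a feasible assignment $\sigma$ with $\|u_p-\sigma(p)\|\le612\,r_p$ for every item $p$.

**Proof** Fix a group $G$, and put $s_p=\max(2r_p,r_0)$ for $p\in G$. This is a scale, because a marked item has $17r_p<R(u_p)\le\operatorname{diam}V$. If $u_p$ lies in an $s_p$-block, we say that $p$ is *confined* to that block. Otherwise $p$ is *free*.

We first assign the confined items. Let $S$ be a block, and let $r$ be the largest scale at which $S$ is a block. Suppose $p$ is confined to $S'\subseteq S$. If $s_p>r$, then $S'$ is a class of a coarser relation than $\sim_r$, so $S'=S$, contrary to the choice of $r$. Thus $r\ge s_p>r_p$, and $p$ is an item of $G_S$ that is not marked at scale $r$. There are at most $z(S)$ such items.

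Every union of blocks is a disjoint union of blocks, so Hall's condition holds. The confined items of $G$ can therefore be assigned to distinct centers in their blocks. If $r_p>0$, the distance from $u_p$ to its center is at most $17s_p=34r_p$. If $r_p=0$, the block is a singleton by the choice of $r_0$, and the distance is zero.

Now assign the free items one at a time. The other items of $G$ use at most $q-1$ centers, so Lemma 4 provides an unused center within distance $9R(u_p)$. Since $p$ is free, the cell of $u_p$ in $\mathcal P_{s_p}$ is not active. If $r_p>0$, this gives $R(u_p)\le17s_p+17s_p=68r_p$, and the distance is at most $612r_p$. If $r_p=0$, the cell is $\{u_p\}$, so $R(u_p)\le17r_0$. This forces $R(u_p)=0$, and the distance is zero. ■

It remains to compare the marks with the fractional solution.

**Lemma 6** $E\big[\sum_pw_pr_p^2\big]\le20q\Lambda$.

**Proof** Fix the partitions, a group $G$, and an $r$-block $S$. For real $t\ge0$, define
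$$g(t)=\min\Big\{\sum_{p\in G_S}w_pa_p:\ 0\le a_p\le1,\ \sum_{p\in G_S}a_p\ge|G_S|-t\Big\}.$$
The minimum is attained by taking the lightest items first. Hence $g$ is affine between consecutive integers, and $g(z(S))$ is the weight marked in $G_S$ at scale $r$. By (4), $E_\theta[g(z(S))]=g(x(S))$.

By (1), the choice $a_p=\sum_{v\notin S}y_{pv}$ is feasible for $t=x(S)$. Also, $u_p\in S$ and $v\notin S$ imply $u_p\not\sim_rv$. Summing over groups and $r$-blocks, and then averaging over the partitions, we get
$$E[\text{weight marked at scale }r]\le\sum_{p,v}w_py_{pv}\sum_{r'\ge r}\Pr[u_p,v\text{ are split at scale }r'].$$
Multiply by $r^2$ and sum over $r$. The left side is then at least $E[\sum_pw_pr_p^2]$. Since $\sum_{r\le r'}r^2\le\frac43r'^2$, Lemma 3 bounds the right side by $\frac43\cdot15q\Lambda$. ■

The assignment of Step 5 costs no more than that of Lemma 5. By Lemma 6 and (2), its expected item cost is at most
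$$2\sum_pw_p\|p-u_p\|^2+2\cdot612^2\,E\Big[\sum_pw_pr_p^2\Big]\le\big(32+2\cdot612^2\cdot20\cdot144\,q\big)\mathrm{OPT}.$$
Adding $\psi_0$ proves Theorem 1. ■

### 4.3 Matching lower bound

We use the gap hardness of vertex cover in graphs of maximum degree three [19], in the following form. There is a constant $0<\gamma\le1$ such that, given such a graph with $m$ edges and an integer $1\le t\le m$, it is NP-hard to distinguish two cases:

- **Yes:** some $t$ vertices cover all edges.
- **No:** every set of at most $t$ vertices leaves at least $\gamma m$ edges uncovered.

This follows from the usual gap between cover sizes $t$ and $(1+3\gamma)t$. One may assume $t\ge m/3$, and each uncovered edge can be covered by one more vertex.

**Theorem 2** There is a constant $\kappa>0$ such that, for every integer $L\ge1/\kappa$, it is NP-hard to approximate k-means with ML and DCL constraints within $\kappa L$, even when $q\le5L$ and $\rho\le L$. For every fixed $0<\epsilon<1$, it is NP-hard to approximate the general problem within $k^{1-\epsilon}$.

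The proof rests on a property of squared distances. A row of $L$ light items can make room for one more item by each moving one step, at a total cost of $O(L)$. If the row consists of heavy items, both moving them and jumping over them cost $\Omega(L^2)$. The weights thus decide which routes each group can use cheaply.

**Proof** Take one coordinate for each vertex $a$, with unit vector $\mathbf e_a$. The *sites* of an edge $ab$ are
$$(L-j)\mathbf e_a+j\mathbf e_b,\qquad1\le j\le L-1.$$
All sites are distinct integer points. Put $k=m(L-1)+t$. An item of weight $w$ is realized as an ML set of $w$ coincident points, so $\psi_0=0$. A group is realized as a DCL set containing one point of each of its items.

At every site, place an *anchor*: an item of weight $10^4mL^2$ that forms a group by itself. For every edge $e$, create a group $G_e$ with the following new items:

- one item of weight 1 at each site of $e$;
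- one item of weight $L$ at each site of each of the at most four edges adjacent to $e$;
- one *extra* item of weight 1 at an arbitrary site of $e$.

Then $|G_e|\le\min(5L,k)$ and $\rho\le L$. The instance has size polynomial in $m$ and $L$.

*Yes case.* Open a center at every site, and at $L\mathbf e_a$ for each vertex $a$ of the cover. For each edge $e$, choose an endpoint $a$ in the cover. Move the extra item of $G_e$ one step along $e$ toward $L\mathbf e_a$, and do the same with each item of $G_e$ strictly between the extra item's site and $L\mathbf e_a$. All other items use the centers at their own sites. This assignment is feasible, and each step has squared length 2. Hence $\psi_{\rm OPT}\le2mL$.

*No case.* We show that every solution costs at least $\gamma mL^2/80$. We may assume its cost is less than $mL^2$. Then each anchor is within distance $1/100$ of its center, which we call the center of that site. Different sites have different centers. Call the remaining $t$ centers *spare*. For each spare center $c$, choose a vertex $a(c)$ at which the coordinate of $c$ is largest. At least $\gamma m$ edges contain none of these vertices. Fix such an edge $e$.

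Call a center *far* if it is not the center of a site occupied by $G_e$. We claim that a far center $c$ is at distance at least $L/3$ from every site $s$ of $e$.

- If $c$ is spare, choose an endpoint $b$ of $e$ with $s_b\ge L/2$. Since $s_{a(c)}=0$ and $c_{a(c)}\ge c_b$, we have $(c_{a(c)}-s_{a(c)})+(s_b-c_b)\ge L/2$. Thus $\|c-s\|\ge L/(2\sqrt2)$.
- Otherwise $c$ is the center of a site $s'$ of an edge disjoint from $e$. Then $\|s-s'\|^2=\|s\|^2+\|s'\|^2\ge L^2$, so $\|c-s\|\ge L-1/100$.

Let $p_0$ be the extra item of $G_e$. If $p_j$ is assigned to the center of a site occupied by $G_e$, let $p_{j+1}$ be the non-extra item of $G_e$ at that site. The items of $G_e$ have distinct centers, so this successor map is injective, and $p_0$ is not in its image. The sequence therefore has no repetition, and it ends at an item $p_l$ assigned to a far center.

Let $p_i$ be the last item of weight 1 in the sequence. It lies at a site of $e$. The items $p_{i+1},\dots,p_l$ have weight $L$, and there are at most $4L$ of them. Write $\delta_j$ for the distance from $p_j$ to its center. The triangle inequality gives
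$$\sum_{j=i}^l\delta_j\ge\frac L3-\frac{4L}{100}\ge\frac L4 .$$
Since $\sum_{j=i}^l1/w_{p_j}\le5$, the Cauchy–Schwarz inequality gives
$$\sum_{j=i}^lw_{p_j}\delta_j^2\ge\frac{(L/4)^2}5=\frac{L^2}{80}.$$
The groups are disjoint, so the total cost is at least $\gamma mL^2/80$.

The two cases differ by a factor of at least $\gamma L/160$, which proves the first statement with $\kappa=\gamma/200$. For the second, take $L=m^{\lceil2/\epsilon\rceil}$. Then $k\le mL$, so $k^{1-\epsilon}\le L/m<\kappa L$ for all large $m$. ■

By Markov's inequality, a randomized polynomial-time algorithm with expected ratio $\kappa L/2$ on these instances would imply $\mathrm{NP}=\mathrm{RP}$. Under the assumption $\mathrm{NP}\ne\mathrm{RP}$, Theorem 1 is therefore optimal up to the value of $K$.

Coincident points are not essential to the proof. Moving every point by at most $1/n$ changes $\sqrt\psi$ by at most 1 for every solution, which preserves the gap up to a constant factor.

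## 5 Algorithm for ML Sets of Comparable Sizes

The hard instances mix very different weights within a group. We now show that a much better ratio is possible without such mixing, however large $q$ is.

Let $w_G$ be the least weight in group $G$. For a multiset $Z$ of at least $k$ centers, with coinciding centers regarded as distinct, define
$$F(Z)=\sum_Gw_G\min_{\sigma:G\to Z\text{ injective}}\ \sum_{p\in G}\|p-\sigma(p)\|^2 .$$
The best item cost with centers $Z$ lies between $F(Z)$ and $\rho F(Z)$.

**Algorithm 2 Reverse greedy**

1. Compute $V,x$ by Lemma 2. Let $Z$ contain $\lceil x_v\rceil$ centers at each $v\in V$.
2. While $|Z|>k$, delete a center $s$ that minimizes $F(Z-s)$.
3. Assign each group to $Z$ by a minimum-cost matching.

**Theorem 3** Algorithm 2 is deterministic, runs in polynomial time, and returns a feasible solution with $\psi\le9\rho(\ln k+7)^2\psi_{\rm OPT}$.

The proof adapts the averaging argument of Ref. [18] to matchings.

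**Lemma 7** If $|Z|=k+t$ with $t\ge1$, then some $s\in Z$ satisfies
$$F(Z-s)\le F(Z)+\frac4t\Big(\mathrm{OPT}+\sqrt{\mathrm{OPT}\cdot F(Z)}\Big).$$

**Proof** Let $O$ be the $k$ centers of an optimal solution, so that $F(O)\le\mathrm{OPT}$. Choose an injection $\mu:O\to Z$ minimizing $\sum_o\|o-\mu(o)\|^2$. Fix a group $G$, and let $\sigma$ and $\pi$ be its minimizing injections in $F(Z)$ and $F(O)$.

For each of the $t$ centers $s\notin\mu(O)$, form a chain starting from $s_0=s$. As long as $s_{j-1}=\sigma(p_j)$ for some $p_j\in G$, put $o_j=\pi(p_j)$ and $s_j=\mu(o_j)$. The map $\mu\pi\sigma^{-1}$ is injective, and no starting center is in its image. The chains are therefore finite and pairwise disjoint, and each ends at a center not used by $\sigma$. Reassigning every $p_j$ to $s_j$ along the chain of $s$ gives an injection of $G$ into $Z-s$.

On this chain, let $a^2=\sum_j\|p_j-o_j\|^2$ and $b^2=\sum_j\|p_j-s_{j-1}\|^2$, with $a,b\ge0$. Since $s_0\notin\mu(O)$, changing every $\mu(o_j)$ to $s_{j-1}$ gives another injection. The minimality of $\mu$ and Minkowski's inequality yield
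$$\sum_j\|o_j-s_j\|^2\le\sum_j\|o_j-s_{j-1}\|^2\le(a+b)^2 .$$
Hence $\sum_j\|p_j-s_j\|^2\le(2a+b)^2$, which is an increase of at most $4a^2+4ab$.

Multiply by $w_G$, and sum over all groups and all $t$ starting centers. By disjointness, $\sum w_Ga^2\le\mathrm{OPT}$ and $\sum w_Gb^2\le F(Z)$. The Cauchy–Schwarz inequality and averaging over $s$ complete the proof. ■

**Proof of Theorem 3** Since $x_v\ge\frac12$, initially $k\le|Z|\le2k$. By (1), $y$ is a fractional matching of each group into this initial $Z$. The integrality of bipartite matching and (2) give
$$F(Z)\le\sum_{p,v}w_py_{pv}\|p-v\|^2\le(2\cdot16+2\cdot144)\,\mathrm{OPT}=320\,\mathrm{OPT}.$$

Put $\Phi=\sqrt{F(Z)+\mathrm{OPT}}$, which starts at no more than $18\sqrt{\mathrm{OPT}}$. By Lemma 7, the deletion made when $|Z|=k+t$ increases $\Phi^2$ by at most $4\sqrt2\,\Phi\sqrt{\mathrm{OPT}}/t$. It thus increases $\Phi$ by at most $3\sqrt{\mathrm{OPT}}/t$. Summing over $t\le k$, the final value satisfies $\Phi\le(21+3\ln k)\sqrt{\mathrm{OPT}}$. The final item cost is at most $\rho\Phi^2$, and the theorem follows. ■

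## 6 Conclusion

Unless $\mathrm{NP}=\mathrm{RP}$, the best expected ratio achievable in polynomial time for k-means with ML and DCL constraints is $\Theta(q)$, where $q$ is the size of the largest DCL set. Running both algorithms gives the ratio $O(\min\{q,\rho\log^2k\})$, and Theorem 2 gives a lower bound linear in $\min\{q,\rho\}$.

The constant $K$ in Theorem 1 is large, and we have neither optimized it nor evaluated the algorithms experimentally. For ML constraints alone, the reduction to ordinary k-means gives a better constant. We have not settled whether the factor $\log^2k$ in Theorem 3 can be replaced by a constant.
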